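# A short convergence analysis of the Sandwich algorithm that uses only function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secants through evaluated points enclose the graph of a univariate convex function in a chain of triangles. Siem, den Hertog and Hoffmann showed, by a long computation, that an evaluation at the midpoint of an interval at least halves the area of its triangle. We prove this by drawing one auxiliary line. We also derive their convergence rates from one lemma on second differences, for equidistant points and for bisection started from the two endpoints. The Maximum error and the Hausdorff distance are $O(1/n)$ if the endpoint derivatives are finite, and $O(1/n^2)$ if the second derivative is bounded. The total Uncertainty area is $O(1/n)$ for every convex function, and $O(1/n^2)$ if the endpoint derivatives are finite. Two of their bounds on the area need a small correction, which we supply.

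**Keywords:** approximation, convexity, interval bisection, Sandwich algorithm.

**JEL Classification:** C60.

## 1 Introduction

When a convex function is expensive to evaluate, we would like to bound it from both sides with few evaluations. Sandwich algorithms do so by refining piecewise linear bounds until they are close enough. In Burkard et al. (1991) and Rote (1992) the lower bound consists of tangents, and the error is shown to decrease quadratically. Siem et al. (2007) replace the tangents by extended secants, so that function values suffice.

The convergence analysis of Siem et al. has two parts. Their Theorems 3–5 and Corollary 1 give linear and quadratic rates. Their Theorem 6, which has by far the longest proof, says that bisection at least halves the area of the triangle concerned. That proof introduces three parameters, computes intersection points and determinants, and separates two cases. It ends with two polynomial inequalities of degree four, which are verified by rational substitutions. We know of no other proof. Related estimates, for other quantities, appear in Simchowitz et al. (2018), who bound the error of a chord by twice its error at the midpoint, and in Orseau and Hutter (2023), who halve the width of a region containing the minimizer.

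In this paper we prove both parts from the definition of convexity. For the halving theorem we compare the two new triangles with a parallelogram inscribed in the old one. The same factor two as in Simchowitz et al. shows that the parallelogram is at least as large as the two triangles together. The parallelogram in turn fills at most half of the old triangle, a fact that goes back to Euclid (*Elements*, VI.27). For the rates we keep two ideas of Siem et al.: writing the error as a second difference, and comparing bisection with a dyadic grid. One lemma then serves all three error measures, on uniform and nonuniform grids.

Our statements differ from theirs in three respects. The halving theorem does not assume that the function is monotone. Their Theorem 4 is slightly too strong as printed: its linear bound needs at least five points, and its quadratic bound needs $(n-1)(n-2)$ in place of $(n-1)^2$. Finally, we bound the total area under bisection separately, since this does not follow from the comparison with a grid. All references to their results concern the discussion paper. We have not compared it with the journal version of 2011.

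Section 2 introduces the bounds and Section 3 the algorithm. Section 4 contains the convergence proofs; the proof of the halving theorem (Theorem 2) can be read directly after Section 2. Section 5 gives examples, and Section 6 concludes.

## 2 Approximating convex functions

### 2.1 Bounds from secants

Throughout, $y:[0,L]\to\mathbb R$ is convex and has been evaluated at data points $0=x^1<\dots<x^n=L$. We write $y^i=y(x^i)$. For $s<t$, let $\ell_{s,t}$ be the line through $(s,y(s))$ and $(t,y(t))$. By convexity, $\ell_{s,t}\ge y$ on $[s,t]$ and $\ell_{s,t}\le y$ elsewhere. Hence on $[x^i,x^{i+1}]$ we have $l\le y\le u$, where

$$
u=\ell_{x^i,x^{i+1}},\qquad l=\max\{\ell_{x^{i-1},x^i},\ \ell_{x^{i+1},x^{i+2}}\}.
$$

A secant that does not exist is left out of the maximum.

The slope of $\ell_{s,t}$ is nondecreasing in $s$ and in $t$. So moving $s$ or $t$ towards a point $x$, without passing it, moves $\ell_{s,t}(x)$ towards $y(x)$. It follows that $u$ and $l$ are the tightest bounds that secants through data points give on the interval. In particular, *adding a data point never raises $u$ and never lowers $l$.*

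For $n\ge3$, the region between $l$ and $u$ over an interval $[a,b]$ is a triangle, possibly degenerate. One side is the chord, and the opposite vertex has its abscissa in $[a,b]$. On the first and last interval, one side is vertical.

If $y$ is known to be decreasing, the constant $y(L)$ may take the place of the missing secant on the last interval, and symmetrically if $y$ is increasing. This gives a triangle for $n=2$ as well. The proofs in Section 4 apply with or without this extra bound.

### 2.2 Error measures

On an interval we consider three errors:

1. the *Maximum error* $\delta^\infty=\max(u-l)$;
2. the *Uncertainty area* $\delta^1=\int(u-l)\,dx$;
3. the *Hausdorff distance* $\delta^H$ between the graphs of $u$ and $l$.

Matching points with equal abscissa shows that $\delta^H\le\delta^\infty$. An interval without a lower bound has infinite error. The *total Uncertainty area* $\delta^1_{[0,L]}$ is the sum of the areas over all intervals.

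Our estimates involve the quantities

$$
R=\sup y-\inf y,\qquad V=y'_-(L)-y'_+(0),\qquad M=\|y''\|_\infty .
$$

Here $R$ is always finite, $V$ may be infinite, and we put $M=\infty$ if $y$ is not twice differentiable.

## 3 Iterative strategy

We study Algorithm 2 of Siem et al. with the Interval bisection rule, started from the two endpoints.

**Algorithm 1** (Sandwich algorithm with bisection)

> INPUT: an error measure, a tolerance $\delta>0$, and the values $y(0)$ and $y(L)$.
>
> WHILE some interval has error larger than $\delta$ DO
>
> - Take an interval with the largest error.
> - Evaluate $y$ at its midpoint and replace the interval by its two halves.
> - Update the bounds, including those on the neighbouring intervals.
>
> ENDWHILE

Every interval that occurs has length $2^{-k}L$ for some $k\geq 0$. For $k\ge1$ it is one half of an interval whose endpoints and midpoint are all data points.

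## 4 Convergence

We first treat the rates, and then the effect of a single bisection on the area.

### Convergence rates

Define the second difference $\Delta_h(c)=y(c-h)-2y(c)+y(c+h)\ge0$.

**Lemma 1.** *(a) Suppose that $c-h$, $c$ and $c+h$ are data points. Then on each of $[c-h,c]$ and $[c,c+h]$,*

$$
\delta^H\le\delta^\infty\le\Delta_h(c),\qquad \delta^1\le\tfrac12h\,\Delta_h(c).
$$

*(b) Suppose that $h=L/m$ for an integer $m\ge2$. Then $\Delta_h(jh)\le h^2M$ for $1\le j<m$, and*

$$
\sum_{j=1}^{m-1}\Delta_h(jh)\le\min\{hV,\,2R\}.
$$

*Proof.* On each half, one of $\ell_{c-h,c}$ and $\ell_{c,c+h}$ lies above $u$ and the other below $l$. These lines meet at $c$, and their slopes differ by $\Delta_h(c)/h$. So $u(x)-l(x)\le\Delta_h(c)|x-c|/h$, which gives (a).

In (b), the first bound is Taylor's formula. The sum telescopes to $\big(y(L)-y(L-h)\big)-\big(y(h)-y(0)\big)$. This is at most $2R$, and by convexity it is at most $hV$. $\square$

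**Theorem 1.** *Let $y$ be convex and known at $n\ge3$ equidistant points. Then on every interval*

$$
\delta^H\le\delta^\infty\le\min\left\{\frac{LV}{n-1},\ \frac{L^2M}{(n-1)^2}\right\}.\tag{1}
$$

*The total Uncertainty area satisfies*

$$
\delta^1_{[0,L]}\le\min\left\{\frac{LR}{n-2},\ \frac{L^2V}{2(n-1)(n-2)}\right\},\tag{2}
$$

*and for $n\ge5$ also*

$$
\delta^1_{[0,L]}\le\frac{LR}{n-1}.\tag{3}
$$

*Proof.* Let $h=L/(n-1)$ and $\Delta_j=\Delta_h(x^j)$. Every interval has an interior data point as an endpoint, so Lemma 1 gives (1).

Now fix an interior point $x^r$, and apply Lemma 1(a) to each interval at its endpoint nearest to $x^r$. This uses $x^r$ twice and every other interior point once, so

$$
\delta^1_{[0,L]}\le\frac h2\Big(\Delta_r+\sum_{j=2}^{n-1}\Delta_j\Big).\tag{4}
$$

If $\Delta_r$ is the smallest of the $n-2$ terms, it is at most their average, and Lemma 1(b) gives (2). For $n\ge5$, take $r=3$ and use $\Delta_3\le\sum_{j=3}^{n-2}\Delta_j$. The bracket in (4) is then at most $(y^1-y^3)+(y^n-y^{n-2})\le2R$, which gives (3). $\square$

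For $L=1$, the normalization used in the proofs of Siem et al., inequality (1) is their Theorems 3 and 5. Inequalities (2) and (3) are the corrected form of their Theorem 4; see Example 5.2.

Next we obtain their Corollary 1, with the same loss of a factor two in the number of points. In Algorithm 1 an interval can have a much longer neighbour, so Theorem 1 does not apply directly. Lemma 1 does apply, because it only needs the other half of the interval that was bisected.

**Corollary 1.** *Let $y$ be convex, let $m\ge2$ be an integer, and put $h=L/m$. Suppose that Algorithm 1 is run*

- *with the Maximum error or the Hausdorff distance, and $\delta\ge\min\{hV,h^2M\}$; or*
- *with the Uncertainty area, and $\delta\ge\min\{hR,\tfrac12h^2V\}$.*

*Then it stops with fewer than $2m$ intervals, each with error at most $\delta$.*

*Proof.* Choose $k\geq 1$ with $m\le2^k<2m$. An interval of length $2^{-k}L\le h$ is half of a bisected interval, so by Lemma 1 its error is at most $\delta$. It is therefore never bisected, and there are at most $2^k$ intervals. $\square$

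### Area reduction per iteration

We now come to Theorem 6 of Siem et al. The points $D$ and $E$ below are those of their proof.

**Theorem 2.** *Let $y$ be convex, and let $A$ be the area of the triangle over an interval $[a,b]$. After $y$ is evaluated at $c=(a+b)/2$, the areas $A_1$ and $A_2$ of the triangles over $[a,c]$ and $[c,b]$ satisfy*

$$
A_1+A_2\le\tfrac12A .
$$

*Proof.* Let $P$, $C$, $Q$ be the points of the graph over $a$, $c$, $b$. The old triangle is $PQB$, where $B$ has its abscissa in $[a,b]$, and it contains $C$. The affine map $(x,z)\mapsto(x,\ell_{a,b}(x)-z)$ preserves areas and abscissae. So we may assume that $PQ$ is a horizontal base at height $0$, that $B$ has height $H$, and that $C$ has height $d\in[0,H]$. If $d=0$, then $A_1=A_2=0$. So let $d>0$.

Let the line $QC$ meet $PB$ in $D$, and let the line $PC$ meet $QB$ in $E$. Over $[a,c]$ the new chord is $PC$, the side along $PB$ is unchanged, and the neighbouring secant is $QC$. The new triangle there is thus $PCD$, and likewise the other one is $QCE$.

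Draw the horizontal line through $C$. It cuts $PQB$ in a segment of length

$$
w=(b-a)(1-d/H),
$$

which $C$ divides into a piece of length $w_1$ in $PCD$ and a piece of length $w_2$ in $QCE$.

Since $c$ is the midpoint, the line $QC$ has height $2d$ over $a$. The abscissa of $D$ lies in $[a,c]$, so the height of $D$ lies in $[d,2d]$. The first piece cuts $PCD$ into two triangles with common base $w_1$, whose altitudes add up to the height of $D$. Hence $A_1\le\frac12w_1\cdot2d=w_1d$. In the same way, $A_2\le w_2d$. Therefore

$$
A_1+A_2\ \le\ wd\ =\ (b-a)\,\frac{d(H-d)}{H}\ \le\ \frac{(b-a)H}{4}\ =\ \frac A2. \qquad\square
$$

The product $wd$ is the area of the inscribed parallelogram mentioned in the introduction.

It follows that $k$ rounds of bisecting all intervals divide the total area by at least $2^k$. This is the count from which Siem et al. obtain linear convergence. For the largest-first order of Algorithm 1 we prove the following bounds, which have the same orders as (2) but larger constants.

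**Corollary 2.** *Let $y$ be convex, and run Algorithm 1 with the Uncertainty area. At any stage with $m\ge3$ intervals,*

$$
\delta^1_{[0,L]}\le\min\left\{\frac{6LR}{m},\ \frac{9L^2V}{m^2}\right\}.
$$

*Proof.* Choose $k\ge1$ with $3\cdot2^{k-1}\le m<3\cdot2^k$, and put $h=2^{-k}L<3L/m$. Call an interval *short* if its length is at most $h$, and *long* otherwise. Let $p$ be the present number of long intervals, $q$ the number of bisections of short intervals so far, and $\varepsilon$ the present largest area.

The combined area of the short intervals increases only when an interval of length $2h$ is bisected. By Lemma 1, these increases add up to at most $T=h\min\{2R,hV\}$. The largest area never increases, so every interval bisected so far had area at least $\varepsilon$ at that time. By Theorem 2, each of the $q$ bisections removed at least $\varepsilon/2$. Hence

$$
\delta^1_{[0,L]}\le T-\tfrac12q\varepsilon+p\varepsilon .
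$$

Undoing the $q$ bisections leaves $m-q$ intervals, of which $p$ have length at least $2h$ and the others have length $h$. So $m-q+p\le2^k$ and $p\le2^{k-1}$. This gives $q\ge2^{k-1}+p\ge2p$, and thus $\delta^1_{[0,L]}\le T$. Substituting $h<3L/m$ completes the proof. $\square$

## 5 Numerical examples

These examples use the secant bounds of Section 2.1 without the extra bound for monotone functions.

**Example 5.1 (The factor one half is attained)**

Take $y(x)=\max\{1-2x,0\}-x$ with data points $0,1,2$. On $[0,1]$ we have $u-l=1-x$, so $A=\frac12$. After an evaluation at $\frac12$, the gap is $1-2x$ on $[0,\frac12]$ and zero on $[\frac12,1]$. Hence $A_1+A_2=\frac14$. $\square$

**Example 5.2 (The correction is needed)**

Let $L=1$. Theorem 4 of Siem et al. bounds the total area by $R/(n-1)$ and by $V/(2(n-1)^2)$. The summation in its proof omits the last interval.

For $y(x)=|x-\frac12|$ and $n=3$, both of these bounds equal $\frac14$. The area is $\frac12$, which attains both bounds in (2). For $y(x)=\max\{1-3x,0,3x-2\}$ and $n=4$, both equal $\frac13$, and the area is $\frac5{12}$. So (3) requires $n\ge5$.

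The bound $V/(2(n-1)^2)$ fails for every $n\ge3$. Let $y$ be linear between the data points, with $\Delta_2=1$ and $\Delta_{j+1}=n\Delta_j^2$. The two end triangles have areas $\frac h2\Delta_2$ and $\frac h2\Delta_{n-1}$. For $2\le j\le n-2$, the triangle over $[x^j,x^{j+1}]$ has area

$$
\frac h2\cdot\frac{\Delta_j\Delta_{j+1}}{\Delta_j+\Delta_{j+1}}>\frac h2\Big(\Delta_j-\frac1n\Big).
$$

The total therefore exceeds $\frac h2\sum_j\Delta_j=\frac12h^2V$. $\square$

**Example 5.3 (Bisection does not inherit the equidistant constant)**

For $y(x)=x^2$ on $[0,1]$, two bisections give the points $0,\frac14,\frac12,1$ or their mirror image. The Maximum error is $\frac38$, whereas (1) gives $\frac29$ for four equidistant points. Some loss, as in Corollary 1, is thus unavoidable. $\square$

## 6 Conclusions and further research

We showed that the halving of the Uncertainty area follows from a comparison with an inscribed parallelogram, for every convex function. Together with one estimate on second differences, this yields the linear and quadratic rates of Siem et al. under their assumptions on the derivatives, with corrected bounds for the area.

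The factor $\frac12$ in Theorem 2 is best possible. We have not tried to optimize the constants in Corollary 2, and it would be of interest to find the best ones.

## References

Burkard, R.E., H.W. Hamacher, and G. Rote (1991). Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics*, **38**, 911–924.

Euclid. *Elements*, Book VI, Proposition 27.

Orseau, L. and M. Hutter (2023). Line search for convex minimization. arXiv:2307.16560.

Rote, G. (1992). The convergence rate of the Sandwich algorithm for approximating convex functions. *Computing*, **48**, 337–361.

Siem, A.Y.D., D. den Hertog, and A.L. Hoffmann (2007). A method for approximating univariate convex functions using only function value evaluations. CentER Discussion Paper 2007-67, Tilburg University. Journal version: *INFORMS Journal on Computing*, **23** (2011), 591–604.

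Simchowitz, M., K. Jamieson, J.W. Suchow, and T.L. Griffiths (2018). Adaptive sampling for convex regression. arXiv:1808.04523.
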